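\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The Accuracy of the Uniform-Dividend Value and the Price of Intersection-Closed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{uniform-dividend value} (UD-value) estimates the Shapley value of an $n$-player game whose values are known only on an intersection-closed system of coalitions. We ask how accurate this estimate can be with a given number of known coalitions. We assume that the surpluses of the underlying game are exchangeable, square-integrable random variables, not all equal. This covers the uniform distribution on normalized positive games. The UD-value is then the best estimate in mean square, and its \emph{accuracy}, the fraction of the squared error of equal division that it removes, depends only on the set system.

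We show that the best accuracy attainable with at most $m<2^n$ nonempty known coalitions is $(\log_2 m+O(1))/n$. Hence $\Theta(2^{\alpha n})$ coalitions are necessary and sufficient for accuracy $\alpha$. For every budget $m=2^k$, it is asymptotically optimal to know the coalitions that contain $n-k$ fixed players. Without closure under intersections, $n+1$ coalitions give accuracy $1-O(1/n)$, which an intersection-closed system matches only if it contains a constant fraction of all coalitions.

The proof rests on a sharp counterpart of Reimer's average set size theorem: in any closure system $\cL$, the closure of a uniformly random set omits on average at most $\frac12\log_2|\cL|$ elements. We also determine the cases of equality.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The Shapley value~\cite{Shapley1953} of a cooperative game $(N,w)$ with $n$ players is
\[
\phi_i(w)=\sum_{T\subseteq N:\ i\in T}\frac{d_w(T)}{|T|},
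\]
where $d_w(T)$ is the \emph{surplus}, or dividend, of coalition $T$. It depends on the values of all coalitions. In an \emph{incomplete game}~\cite{Masuya2016}, only the values of coalitions from a set system $\K$ are available. When $\K$ is closed under intersections, three substitutes for the Shapley value have been proposed: the R-value~\cite{Calvo2015}, the IC-value~\cite{Beal2020} and, most recently, the \emph{UD-value} of \v{C}ern\'{y}~\cite{Cerny2025}. The last one has a statistical meaning. \v{C}ern\'{y} proved that it is the mean of the Shapley values of all positive games consistent with the data.

A mean is useful only if the quantity it estimates tends to be near it. This raises a question that~\cite{Cerny2025} does not consider: \emph{how much of the Shapley value does the UD-value recover, and which intersection-closed system of a given size recovers the most?}

As an illustration, let $N=\{1,2,3\}$ and draw $w$ uniformly from the positive games with $w(N)=1$. Without further information, we would divide $w(N)$ equally. Suppose that we may learn three more values.
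\begin{itemize}
\item If we choose $\{1\},\{2\},\{3\}$, the UD-value removes $4/5$ of the mean squared error of equal division.
\item If we choose $\{3\},\{1,3\},\{2,3\}$, it removes $23/30$ of this error.
\end{itemize}
We call this fraction the \emph{accuracy} of the system. The first choice is the better one here, but it scales badly, as knowing all singletons has exponentially small accuracy for large $n$. The second choice consists of the coalitions that contain a fixed group of players. We prove that this pattern is asymptotically optimal: with $2^k$ values it has accuracy about $k/n$, and no intersection-closed system of that size does essentially better. Each further $1/n$ of accuracy thus costs a doubling of the data.

The choice of coalitions to evaluate has been studied without the closure requirement. \'{U}radn\'{\i}k et al.~\cite{Uradnik2024} give algorithms that select coalitions under a prior so as to shrink the range of possible Shapley values of a superadditive game. Bayesian designs for estimating the Shapley value are considered in~\cite{Design2027}. Uribarri and Matakos~\cite{Uribarri2026} determine, to leading order, the number of values needed to compute it exactly when only small coalitions have nonzero surplus. To our knowledge, the cost of closure under intersections has not been determined, nor has the accuracy of the UD-value.

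Section~\ref{sec:accuracy} defines the accuracy and shows that it is the same for all exchangeable priors on the surpluses. Section~\ref{sec:optimal} determines its maximum. The main step there is an inequality for closure systems, Theorem~\ref{thm:closure}, which we have not found in the literature. Its closest relative is Reimer's average set size theorem~\cite{Reimer2003}. Section~\ref{sec:comparison} compares the UD-value with the R-value and the IC-value, and with a rule that uses $n+1$ coalitions not closed under intersections.

\section{Accuracy of the UD-value}\label{sec:accuracy}

Let $N=\{1,\dots,n\}$ with $n\ge2$. A \emph{game} is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. Its surpluses are determined by $w(S)=\sum_{T\subseteq S}d_w(T)$, and it is \emph{positive} if they are all nonnegative. The \emph{unanimity game} $u_T$ has surplus $1$ at $T\neq\emptyset$ and $0$ elsewhere. The \emph{equal division rule} is $ED_i(w)=w(N)/n$. We write $i$ for $\{i\}$, $\one_T$ for the indicator vector of $T$, $\one=\one_N$, and $\|\cdot\|$ for the Euclidean norm. All implicit constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

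A family is \emph{intersection-closed} if it contains the intersection of any two of its members. If $Z$ is a subset of some member of such a family $\A$, then $c_\A(Z)$ denotes the smallest member of $\A$ containing $Z$. An intersection-closed family that contains its ground set is a \emph{closure system}.

By an \emph{intersection-closed system} we always mean a closure system $\K$ on $N$ with $\emptyset\in\K$, and we write $c$ for $c_\K$. Coalitions with the same closure are \emph{indistinguishable}. The class of $T$ is $\mathcal C(T)=\{T'\subseteq N\mid c(T')=c(T)\}$. In particular, $\mathcal C(\emptyset)=\{\emptyset\}$.

\begin{definition}[\cite{Cerny2025}]\label{def:ud}
The \emph{UD-value} is $UD^\K(w)=\sum_{T\ne\emptyset}\delta(T)\one_T/|T|$, where $\delta$ is constant on every class and satisfies $\sum_{T\subseteq S}\delta(T)=w(S)$ for all $S\in\K$.
\end{definition}

These conditions determine $\delta$ from the restriction $w|_\K$ by recursion over $\K$~\cite[Proposition~2]{Cerny2025}. For $S\in\K$, the family $2^S$ is a union of classes. Hence the class averages of $d_w$ satisfy the conditions, and
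\begin{equation}\label{eq:average}
\delta(T)=\frac1{|\mathcal C(T)|}\sum_{T'\in\mathcal C(T)}d_w(T').
\end{equation}

\begin{definition}\label{def:accuracy}
A random game $w$ is \emph{exchangeable} if its $2^n-1$ surpluses have finite second moments, are not almost surely all equal, and have a joint distribution that is invariant under all permutations of the nonempty coalitions. The \emph{accuracy} of an allocation rule $f$ is
\[
1-\frac{\E\|\phi(w)-f(w)\|^2}{\E\|\phi(w)-ED(w)\|^2}.
\]
The accuracy of $UD^\K$ is denoted by $\rho(\K)$.
\end{definition}

The basic example is the uniform distribution on positive games with $w(N)=1$, which is the prior behind the interpretation of the UD-value in~\cite{Cerny2025}. A uniformly chosen unanimity game is also exchangeable, as is a game with independent, identically distributed surpluses of positive finite variance. The set system is always fixed before the game is drawn.

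Throughout, $X$ is a uniformly random subset of the ground set. A bar denotes conditional expectation given $c(X)$, that is, the average over the class of $X$. Put
\[
a(T)=\frac{n}{|T|}\one_T-\one\quad(T\ne\emptyset),\qquad a(\emptyset)=0,
\]
and write $a$ for $a(X)$. The first part of the next proposition extends \cite[Theorem~3]{Cerny2025} by a standard symmetry argument.

\begin{proposition}\label{prop:reduction}
Let $w$ be exchangeable and let $\K$ be an intersection-closed system.
\begin{enumerate}
\item $UD^\K(w)=\E[\phi(w)\mid w|_\K]$. Hence no rule that depends only on $w|_\K$ has accuracy above $\rho(\K)$.
\item $\rho(\K)=\E\|\bar a\|^2/\,\E\|a\|^2$, whatever the distribution of $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Swapping the surpluses of two indistinguishable coalitions changes neither $w|_\K$ nor the distribution of $w$. Thus $\E[d_w(T)\mid w|_\K]$ is constant on each class. By~\eqref{eq:average}, the class average of $d_w$ equals $\delta$, which is a function of $w|_\K$. So the conditional expectation is $\delta(T)$, and the first claim follows.

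For distinct nonempty $S,T$, the number
\[
\sigma^2=\E\, d_w(T)^2-\E\, d_w(S)d_w(T)=\tfrac12\E\,(d_w(S)-d_w(T))^2
\]
is positive and does not depend on $S,T$. If $b\colon2^N\to\R^n$ satisfies $b(\emptyset)=0$ and $\sum_Tb(T)=0$, expanding the square gives
\begin{equation}\label{eq:quadratic}
\E\Big\|\sum_Td_w(T)b(T)\Big\|^2=\sigma^2\sum_T\|b(T)\|^2.
\end{equation}
We have $n(\phi-ED)=\sum_Td_w(T)a(T)$ and, by~\eqref{eq:average},
\[
n(\phi-UD^\K)=\sum_Td_w(T)\big(a(T)-\bar a(T)\big).
\]
By symmetry, $\sum_Ta(T)=0$. Apply~\eqref{eq:quadratic} to $a$ and to $a-\bar a$, and use $\E\|a-\bar a\|^2=\E\|a\|^2-\E\|\bar a\|^2$.
\end{proof}

The second system from the introduction belongs to the following family:
\[
\K_k=\{\emptyset\}\cup\{S\subseteq N\mid k+1,\dots,n\in S\},\qquad 1\le k\le n-1.
\]
It has $2^k$ nonempty members. For $k=n-1$, it is the player-centered system of \v{C}ern\'{y} and Grabisch~\cite{CernyGrabisch2023}.

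\begin{example}\label{ex:three}
Let $n=3$, so that $\sum_T\|a(T)\|^2=45/2$. If $\K$ consists of $\emptyset$, $N$ and the singletons, then $\bar a=a$ on the singletons and $\bar a=0$ elsewhere. This gives $\rho(\K)=18/(45/2)=4/5$. For general $n$, the same choice has $\E\|\bar a\|^2=n^2(n-1)2^{-n}$.

For $\K_2$, the class of $\{3\}$ contributes $6$ to $\sum_T\|\bar a(T)\|^2$. The classes of $\{1,3\}$ and $\{2,3\}$ contribute $21/4$ each, and the class of $N$ contributes $3/4$. Hence $\rho(\K_2)=23/30$.
\end{example}

\section{The Optimal Accuracy}\label{sec:optimal}

Our main result determines the best possible accuracy, uniformly in the number of players and the number of known coalitions.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n\ge2$.
\begin{enumerate}
\item Every intersection-closed system $\K$ with $m\ge2$ nonempty members satisfies
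\[
n\rho(\K)\le\log_2m+C\min\Big\{1,\frac{\log_2m}{\sqrt n}\Big\}.
\]
\item For $1\le k\le n-1$, we have $n\rho(\K_k)\ge k-Ck/n$.
\end{enumerate}
\end{theorem}

With $m=1$ the accuracy is $0$. Taking $k=\lfloor\log_2m\rfloor$, we see that the best accuracy with at most $m<2^n$ nonempty coalitions is $(\log_2m+O(1))/n$. Moreover, $\K_k$ is optimal for its size up to a factor $1+O(n^{-1/2})$, even when $k$ is bounded. Example~\ref{ex:three} shows that it need not be exactly optimal.

\begin{corollary}\label{cor:size}
For $0<\alpha\le1$, the smallest intersection-closed system with $\rho(\K)\ge\alpha$ has $\Theta(2^{\alpha n})$ members, uniformly in $\alpha$ and $n$.
\end{corollary}

\begin{proof}
The first part of Theorem~\ref{thm:main} gives $m\ge2^{\alpha n-C}$. Conversely, let $k=\lceil\alpha n+C\rceil$. Take $\K_k$ if $k\le n-1$, and take $2^N$, which has accuracy $1$, otherwise.
\end{proof}

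A logarithmic bound is to be expected, because $c(X)$ carries about $\log_2m$ bits of information at most. The usual entropy estimate, as in~\cite{IMR2014}, applies to any partition of the coalitions. However, it puts a factor $2\ln2\approx1.39$ in front of $\log_2m$, and so gives the wrong exponent in Corollary~\ref{cor:size}. To obtain the factor $1$, we first prove an inequality that is specific to closure systems.

\subsection{The closure of a random set}

\begin{theorem}\label{thm:closure}
Let $\cL$ be a closure system on a finite set $G$, and let $X\subseteq G$ be uniformly random. Then
\[
\E\,|G\setminus c_\cL(X)|\le\tfrac12\log_2|\cL|.
\]
Equality holds if and only if there are pairwise disjoint sets $B_1,\dots,B_k\subseteq G$, $k\geq 0$, each of size $1$ or $2$, such that $\cL$ consists of the complements of all unions of these sets.
\end{theorem}

After taking complements, Reimer's theorem~\cite{Reimer2003} says that a uniformly random \emph{member} of $\cL$ omits on average at least $\frac12\log_2|\cL|$ elements. Theorem~\ref{thm:closure} gives the opposite inequality, with the same right-hand side, for the \emph{closure} of a uniformly random set. Nagel~\cite[Lemma~3.5]{Nagel2022} showed, in the union-closed setting, that the distribution of $c_\cL(X)$ favors larger members of $\cL$. The theorem quantifies this bias.

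We need some notation. For families $\A,\cH\subseteq2^G$, let
\[
\A\wedge\cH=\{A\cap H\mid A\in\A,\ H\in\cH\},
\]
and let $\mu(\cH)$ be the probability that $X$ is a subset of some member of $\cH$. For intersection-closed $\A$, put
\[
\omega_\A(Z)=2^{-|c_\A(Z)\setminus Z|},\qquad
\Sigma(\A,\cH)=\sum_{Z\in\A\wedge\cH}\omega_\A(Z).
\]
Once an element $j\in G$ is fixed, every family $\A$ gives four families on the ground set $G\setminus j$:
\begin{align*}
\A_0&=\{A\in\A\mid j\notin A\}, & \A_1&=\{A\setminus j\mid j\in A\in\A\},\\
\A_*&=\A_0\cup\A_1, & \A_\circ&=\A_0\cap\A_1.
\end{align*}
If $\A$ is intersection-closed, then so are these four families, and
\begin{equation}\label{eq:ideal}
\A_*\wedge\A_0\subseteq\A_0.
\end{equation}
For $Z\subseteq G\setminus j$, whenever the closures are defined,
\begin{equation}\label{eq:minors}
c_\A(Z\cup j)\setminus j=c_{\A_1}(Z),\qquad c_\A(Z)\setminus j=c_{\A_*}(Z).
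\end{equation}

\begin{lemma}\label{lem:correlation}
Let $\A\subseteq2^G$ be intersection-closed and let $\cH\subseteq2^G$ be arbitrary. Either family may be empty. Then
\[
\Sigma(\A,\cH)\ge\mu(\cH)\,|\A|.
\]
\end{lemma}

When $\A$ is closed under taking subsets, all the weights equal $1$, and this is the Harris--Kleitman inequality~\cite{Harris1960,Kleitman1966}. Our induction follows the pattern of its proof. For $|\cH|=1$, the unweighted bound is a familiar counting argument, see~\cite[Lemma~2.4]{Nagel2022}. We need the weights to obtain the sharp constant in Theorem~\ref{thm:closure}.

\begin{proof}
We use induction on $|G|$, the case $G=\emptyset$ being trivial. Fix $j\in G$. The members of $\A\wedge\cH$ that contain $j$ are the sets $Z\cup j$ with $Z\in\A_1\wedge\cH_1$. By~\eqref{eq:minors}, their total weight is $\Sigma(\A_1,\cH_1)$. The remaining members form the family
\[
\B=(\A_0\wedge\cH_*)\cup(\A_*\wedge\cH_0).
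\]
Put $\D=(\A_1\wedge\cH_1)\setminus\B$. Then $\A_*\wedge\cH_*$ is the disjoint union of $\B$ and $\D$.

By~\eqref{eq:minors}, every $Z\in\B$ satisfies $\omega_\A(Z)\ge\frac12\omega_{\A_*}(Z)$. If $Z\in\A_0\wedge\cH_*$, then $j\notin c_\A(Z)$, so $\omega_\A(Z)=\omega_{\A_0}(Z)=\omega_{\A_*}(Z)$. Therefore
\begin{equation}\label{eq:lower-half}
2\sum_{Z\in\B}\omega_\A(Z)\ge\Sigma(\A_0,\cH_*)+\sum_{Z\in\B}\omega_{\A_*}(Z).
\end{equation}

Next, let $Z\in\D$, say $Z=A\cap H$ with $A\in\A_1$ and $H\in\cH_1$. If $Z\subseteq A'$ for some $A'\in\A_0$, then $Z=(A\cap A')\cap H$, which lies in $\B$ by~\eqref{eq:ideal}. So there is no such $A'$, and $\omega_{\A_1}(Z)=\omega_{\A_*}(Z)$. The family $\A_\circ\wedge\cH_1$ is contained in both $\A_1\wedge\cH_1$ and $\B$, hence is disjoint from $\D$. On this family $\omega_{\A_1}\ge\omega_{\A_\circ}$, because $\A_\circ\subseteq\A_1$. Thus
\begin{equation}\label{eq:upper-half}
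\Sigma(\A_1,\cH_1)\ge\Sigma(\A_\circ,\cH_1)+\sum_{Z\in\D}\omega_{\A_*}(Z).
\end{equation}

Now $2\Sigma(\A,\cH)=2\Sigma(\A_1,\cH_1)+2\sum_{Z\in\B}\omega_\A(Z)$. Apply~\eqref{eq:upper-half} to one copy of $\Sigma(\A_1,\cH_1)$ and~\eqref{eq:lower-half} to the sum. With the induction hypothesis, this gives
\begin{align*}
2\Sigma(\A,\cH)&\ge\Sigma(\A_1,\cH_1)+\Sigma(\A_\circ,\cH_1)+\Sigma(\A_0,\cH_*)+\Sigma(\A_*,\cH_*)\\
&\ge\mu(\cH_1)\big(|\A_1|+|\A_\circ|\big)+\mu(\cH_*)\big(|\A_0|+|\A_*|\big)\\
&=\mu(\cH_1)\big(|\A|-r\big)+\mu(\cH_*)\big(|\A|+r\big),
\end{align*}
where $r=|\A_0\setminus\A_1|\ge0$. Since $\mu(\cH_*)\ge\mu(\cH_1)$ and $\mu(\cH_1)+\mu(\cH_*)=2\mu(\cH)$, the last line is at least $2\mu(\cH)|\A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
Put $F(\cL)=2\,\E|G\setminus c_\cL(X)|$. We prove $F(\cL)\le\log_2|\cL|$ by induction on $|G|$, the case $G=\emptyset$ being trivial. Fix any $j\in G$ and let
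\[
u=u_j=2\Pr\big(j\notin c_\cL(X)\big)=\mu(\cL_0)\in[0,1],
\]
where $\mu$ is taken on $G\setminus j$. Both $\cL_1$ and $\cL_*$ are closure systems on $G\setminus j$, and~\eqref{eq:minors} gives
\[
F(\cL)=u+\tfrac12F(\cL_1)+\tfrac12F(\cL_*).
\]
It therefore suffices to prove
\begin{equation}\label{eq:step}
|\cL|^2\ge4^u\,|\cL_1|\,|\cL_*|.
\end{equation}
Write $p=|\cL_0|$, $q=|\cL_1|$ and $e=|\cL_\circ|$, so that $|\cL|=p+q$ and $|\cL_*|=p+q-e$.

Suppose that $u\ge1/2$. By~\eqref{eq:ideal} and Lemma~\ref{lem:correlation}, $p\ge\Sigma(\cL_*,\cL_0)\ge u|\cL_*|$. Hence
\[
(p+q)^2\ge4pq\ge4u\,q\,|\cL_*|.
\]
By convexity, $4u\ge4^u$ on $[1/2,1]$, which proves~\eqref{eq:step}.

Suppose that $u\le1/2$. Every $Z\in\cL_1\wedge\cL_0$ lies in $\cL_0$, and $\omega_{\cL_1}(Z)\le1/2$ unless $Z\in\cL_1$. Lemma~\ref{lem:correlation} yields
\[
e+\tfrac12(p-e)\ge\Sigma(\cL_1,\cL_0)\ge uq,
\]
that is, $p+e\ge2uq$. Hence
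\begin{equation}\label{eq:small-u}
(p+q)^2\ge(p+q+e)(p+q-e)\ge(1+2u)\,q\,|\cL_*|.
\end{equation}
By convexity, $1+2u\ge4^u$ on $[0,1/2]$, which again proves~\eqref{eq:step}.

(Equality) The systems described in the statement have $2^k$ members, and $\E|G\setminus c_\cL(X)|=\sum_i|B_i|2^{-|B_i|}=k/2$.

Conversely, assume equality in the theorem. Then~\eqref{eq:step} is an equality for every $j$, so strict convexity forces $u_j\in\{0,\frac12,1\}$. Let $E_j$ be the event $j\notin c_\cL(X)$. It is empty if $u_j=0$, and it is the event $j\notin X$ if $u_j=1$.

If $u_j=1/2$, equality in~\eqref{eq:small-u} gives $e=0$. Let $M$ be the smallest member of $\cL_1$ and choose $S\in\cL_0$. Then $M\not\subseteq S$, since otherwise $M=M\cap S\in\cL_\circ$. Choose $i\in M\setminus S$. Every member of $\cL$ that contains $j$ also contains $i$, so $E_i\subseteq E_j$. Also $u_i>0$, because $i\notin S$. Hence $u_i=1/2$ and $E_i=E_j$. This event has probability $1/4$ and implies $i,j\notin X$, so it equals the event $i,j\notin X$.

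The elements with $u_j>0$ thus split into blocks of size $1$ or $2$, and $G\setminus c_\cL(X)$ is always the union of the blocks that $X$ misses. This is the claimed form.
\end{proof}

\subsection{From closures to payoffs}

We return to an intersection-closed system $\K$ on $N$. Define the following functions of $X$:
\[
V=|N\setminus c(X)|,\qquad \chi=2\cdot\one_X-\one,\qquad \xi=\frac1n\sum_{i\in N}\chi_i,\qquad y=\chi-\xi\one.
\]
The coordinates of $\chi$ are independent uniform signs, and $y$ is the orthogonal projection of $\chi$ onto $\one^\perp$. Let $\eta=n/(2|X|)-1$ for $X\ne\emptyset$, and let $\eta=0$ for $X=\emptyset$. Then
\begin{equation}\label{eq:a-y}
a=(1+\eta)\,y.
\end{equation}
We use Hoeffding's inequality~\cite{Hoeffding1963} in the form $\Pr(\langle\theta,\chi\rangle\ge t)\le e^{-t^2/2}$ for $\|\theta\|\le1$ and $t\ge0$.

\begin{lemma}\label{lem:moments}
We have $\E|\eta+\xi|=O(1/n)$, $\E\eta^4=O(1/n^2)$ and $\E\|a\|^2=n+O(1)$.
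\end{lemma}

\begin{proof}
If $\xi\ge-1/2$, then $\eta=-\xi/(1+\xi)$, so $|\eta|\le2|\xi|$ and $|\eta+\xi|\le2\xi^2$. The complementary event has probability at most $e^{-n/8}$, and $|\eta|\le n$ always. The first two claims now follow from $\E\xi^2=1/n$ and $\E\xi^4\le3/n^2$. For the third, note that $\|a\|^2=n(1+2\eta)$ when $X\ne\emptyset$, and that $\E\eta=\E(\eta+\xi)=O(1/n)$.
\end{proof}

The two upper bounds in Theorem~\ref{thm:main} are proved separately. Both use the following observation. If $i\in c(T)$, then $T\cup i$ is indistinguishable from $T$. Hence, for $i\in S\in\K$,
\begin{equation}\label{eq:injection}
T\mapsto T\cup i\ \text{ maps }\ \{T\in\mathcal C(S)\mid i\notin T\}\ \text{ injectively into }\ \mathcal C(S).
\end{equation}

\begin{proposition}\label{prop:additive}
Every intersection-closed system satisfies
\[
\E\|\bar a\|^2\le\log_2|\K|+O(1).
\]
\end{proposition}

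\begin{proof}
Condition on $c(X)=S$ with $S\ne\emptyset$. Let $g$, $\gamma$ and $\kappa$ be the conditional expectations of $\one_X/|X|$, $1/|X|$ and $1/|X|^2$. The vector $g$ is supported on $S$, its coordinates sum to $1$, and $\|\bar a\|^2=n^2\|g\|^2-n$.

Let $i\in S$. Using $1/t\le1/(t+1)+1/t^2$ and~\eqref{eq:injection}, we get
\[
0\le\gamma-g_i=\frac1{|\mathcal C(S)|}\sum_{T\in\mathcal C(S):\ i\notin T}\frac1{|T|}\le g_i+\kappa.
\]
So $\ell\le g_i\le\gamma$, where $\ell=(\gamma-\kappa)/2$. Summing $(g_i-\ell)(\gamma-g_i)\ge0$ over $i\in S$ gives
\[
\|g\|^2\le\ell+\gamma-|S|\ell\gamma\le\tfrac32\gamma-\tfrac12|S|\gamma^2+\tfrac12n\kappa\gamma.
\]
Here $n\gamma=2(1+\bar\eta)$ and $|S|=n-V$. By Jensen's inequality, $\kappa\gamma$ is at most the conditional expectation of $|X|^{-3}$. Substituting, and using $V\le n$, we obtain
\begin{align*}
\|\bar a\|^2&\le2V(1+\bar\eta)^2-n\bar\eta-2n\bar\eta^2+4\,\overline{(1+\eta)^3}\\
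&\le2V(1+2\bar\eta)-n\bar\eta+4\,\overline{(1+\eta)^3}.
\end{align*}
The final bound also holds for $S=\emptyset$, where $\bar a=0$ and $\eta=0$. We take expectations, noting that $V$ is a function of $c(X)$. Lemma~\ref{lem:moments} and $V\le n$ give
\begin{equation}\label{eq:tilt}
\E\|\bar a\|^2\le2\,\E[V(1-2\xi)]+O(1)\le2\,\E[V(1-\xi)^2]+O(1).
\end{equation}

For $i\ne j$, the sets $S\setminus\{i,j\}$ with $S\in\K$ form a closure system on $N\setminus\{i,j\}$. It has at most $|\K|$ members, and its closure operator is $T\mapsto c(T)\setminus\{i,j\}$. By Theorem~\ref{thm:closure},
\[
\E[V(1-\chi_i)(1-\chi_j)]=\E[V\mid i,j\notin X]\le\tfrac12\log_2|\K|+2.
\]
For $i=j$, the left-hand side is at most $2n$. Averaging over all $n^2$ ordered pairs gives $\E[V(1-\xi)^2]\le\frac12\log_2|\K|+4$. Together with~\eqref{eq:tilt}, this proves the claim.
\end{proof}

\begin{proposition}\label{prop:multiplicative}
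Every intersection-closed system with $m\ge2$ nonempty members satisfies
\[
\E\|\bar a\|^2\le\big(1+O(n^{-1/2})\big)\log_2m.
\]
\end{proposition}

\begin{proof}
If $i\notin c(X)$, then $\bar\chi_i=-1$. Otherwise $0\le\bar\chi_i\le1$ by~\eqref{eq:injection}. Since $\E\bar\chi_i=0$, it follows that $\E\bar\chi_i^2\le\E|\bar\chi_i|=2\Pr(i\notin c(X))$. Hence
\begin{equation}\label{eq:level-one}
\E\|\bar y\|^2\le\E\|\bar\chi\|^2\le2\,\E V.
\end{equation}

For each $j\in N$, the members of $\K$ that contain $j$ form a closure system on $N$. It has at most $m$ members, and its closure operator is $T\mapsto c(T\cup j)$. By Theorem~\ref{thm:closure},
\[
\E[V(1+\chi_j)]=\E[V\mid j\in X]\le\tfrac12\log_2m.
\]
Averaging over $j$ gives $\E V\le\frac12\log_2m+|\E[V\xi]|$. As $\Pr(c(X)=S)\le2^{|S|-n}$, we have $\Pr(V\ge t)\le(m+1)2^{-t}$, and so $\E V^2=O(\log^2m)$. By the Cauchy--Schwarz inequality, $|\E[V\xi]|=O(n^{-1/2}\log m)$. Thus~\eqref{eq:level-one} yields
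\begin{equation}\label{eq:y-bound}
\E\|\bar y\|^2\le\big(1+O(n^{-1/2})\big)\log_2m.
\end{equation}

It remains to bound $\overline{\eta y}$. For each $S\in\K$, choose a unit vector $\theta_S$ such that $\|\overline{\eta y}\|=\langle\theta_S,\overline{\eta y}\rangle$ on the class of $S$. Let $Y=\max_{S\in\K}|\langle\theta_S,y\rangle|$. Then $\|\overline{\eta y}\|\le\overline{|\eta|Y}$.

Each $\langle\theta_S,y\rangle$ equals $\langle\theta,\chi\rangle$ for a fixed $\theta$ with $\|\theta\|\le1$. Hence $\Pr(Y\ge t)\le2(m+1)e^{-t^2/2}$, and so $\E Y^4=O(\log^2m)$. By Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:remainder}
\E\|\overline{\eta y}\|^2\le\E[\eta^2Y^2]\le(\E\eta^4\cdot\E Y^4)^{1/2}=O\Big(\frac{\log m}{n}\Big).
\end{equation}
By~\eqref{eq:a-y}, $\bar a=\bar y+\overline{\eta y}$. The claim follows from~\eqref{eq:y-bound}, \eqref{eq:remainder} and Minkowski's inequality.
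\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0\le\rho\le1$, bounded values of $n$ can be absorbed into $C$. By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:normalization}
n\rho(\K)=\big(1+O(1/n)\big)\,\E\|\bar a\|^2.
\end{equation}
The first part now follows from Propositions~\ref{prop:additive} and~\ref{prop:multiplicative}, because $\log_2|\K|\le\log_2m+1$ and $\log_2m\le n$.

For the second part, let $\K=\K_k$ and $z=(\chi_1,\dots,\chi_k,0,\dots,0)$. The sets $X$ and $c(X)$ agree on $\{1,\dots,k\}$, so $z$ is a function of $c(X)$. We have $\langle a,\chi\rangle=2(n-|X|)$ for $X\ne\emptyset$. By the symmetry among the players,
\[
\E\langle\bar a,z\rangle=\E\langle a,z\rangle=\frac kn\,\E\langle a,\chi\rangle=k(1-2^{1-n}).
\]
Expanding $\E\|\bar a-z\|^2\ge0$, with $\|z\|^2=k$, gives $\E\|\bar a\|^2\ge k(1-2^{2-n})$. Now apply~\eqref{eq:normalization}.
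\end{proof}

\section{Comparison with Other Values}\label{sec:comparison}

By Proposition~\ref{prop:reduction}, the upper bound of Theorem~\ref{thm:main} applies to every rule that reads only the values on $\K$. We first show that the other two values for intersection-closed systems can stay well below it. We then show that the bound is caused by the closure requirement.

\subsection{The R-value and the IC-value}

The \emph{R-value}~\cite{Calvo2015} is the Shapley value of the game that agrees with $w$ on $\K$ and has zero surplus outside $\K$. The \emph{IC-value}~\cite{Beal2020} is the Shapley value of the game $S\mapsto w(c(S))$. Their accuracy may depend on the prior, so we fix one.

\begin{example}\label{ex:values}
Let $w=u_T$ for a uniformly random nonempty $T$. Let $\K=\K_k$, where $k/n\to\alpha\in(0,1)$ as $n\to\infty$. Then the accuracies of the UD-value, the R-value and the IC-value tend, respectively, to
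\[
\alpha,\qquad\frac{\alpha}{2-\alpha},\qquad3-\frac2\alpha.
\]
In particular, for $\alpha<2/3$ the IC-value is a worse estimate than equal division.
\end{example}

\begin{proof}
The first limit follows from Theorem~\ref{thm:main}. Let $A=T\cap\{1,\dots,k\}$. We may ignore the event $A=\emptyset$, since it is exponentially unlikely and all payoffs are bounded. The Shapley value, the R-value and the IC-value are then the uniform probability vectors on $T$, $c(T)$ and $A$. For nonempty sets $P\subseteq Q$, the squared distance between such vectors is $1/|P|-1/|Q|$.

By the concentration of binomial variables, the expectations of $n/|T|$, $n/|c(T)|$ and $n/|A|$ tend to $2$, $2/(2-\alpha)$ and $2/\alpha$. After multiplication by $n$, the mean squared errors of $ED$, the R-value and the IC-value therefore tend to $1$, $2-2/(2-\alpha)$ and $2/\alpha-2$.
\end{proof}

\subsection{Systems that are not intersection-closed}

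Let $M_i=w(N)-w(N\setminus i)$, and consider the rule
\[
f_i(w)=\frac{w(N)}n+\frac2n\Big(M_i-\frac1n\sum_{j\in N}M_j\Big).
\]
It is a convex combination of equal division and the egalitarian non-separable contribution value, so it belongs to the class studied by van den Brink and Funaki~\cite{Brink2009}. That coalitions of size $n-1$ can be very informative was observed experimentally, for supermodular games, in~\cite{Uradnik2024}.

\begin{proposition}\label{prop:price}
For every exchangeable game, the rule $f$, which reads $n+1$ values, has accuracy $1-O(1/n)$. There is an absolute constant $\varepsilon>0$ such that every intersection-closed system on which some rule reaches the accuracy of $f$ has at least $\varepsilon2^n$ members.
\end{proposition}

\begin{proof}
Since $M_i=\sum_{T\ni i}d_w(T)$, we have $n(f-ED)=\sum_Td_w(T)y(T)$. Moreover, $y(\emptyset)=0$ and $\sum_Ty(T)=0$. By~\eqref{eq:quadratic} and~\eqref{eq:a-y}, the accuracy of $f$ equals
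\[
1-\frac{\E\|\eta y\|^2}{\E\|a\|^2}.
\]
As $\|y\|^2\le n$, Lemma~\ref{lem:moments} shows that the numerator is $O(1)$ and the denominator is $n+O(1)$. This proves the first claim.

If some rule on $\K$ is at least as accurate as $f$, then $n\rho(\K)\ge n-O(1)$ by Proposition~\ref{prop:reduction}. Theorem~\ref{thm:main} then gives $\log_2|\K|\ge n-O(1)$.
\end{proof}

\section{Conclusions}

For games with exchangeable surpluses, the UD-value makes the best possible use of an intersection-closed system, but such systems are expensive. Accuracy $\alpha$ requires $\Theta(2^{\alpha n})$ known coalitions, and the coalitions containing a fixed group of players achieve this bound. The accuracy that $n+1$ freely chosen values provide requires a constant fraction of all coalitions once closure under intersections is imposed.

Two questions remain. First, we have found the optimal accuracy only up to the error terms in Theorem~\ref{thm:main}, and Example~\ref{ex:three} shows that the exact maximizers can differ from $\K_k$. Second, exchangeability is essential: for additive games, the singletons already determine the Shapley value. It would be interesting to find the optimal intersection-closed systems when the variance of a surplus depends on the size of the coalition.

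\end{document}
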